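# The Key Rate of Coordination in Gaussian Sensor Networks with a Listening Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akyol, Rose, Başar and Langbort showed that the transmitters of a jammed, symmetric Gaussian sensor network attain the saddle-point distortion by multiplying their observations by a common secret sign, drawn afresh for every symbol. This paper asks how far this cost of one key bit per symbol can be reduced. If the attacker cannot hear the channel, one bit per block is enough. We therefore consider a computationally unbounded attacker that pools the observations of the captured sensors and overhears the channel after every frame of $d$ symbols. The network is symmetric, with at least two transmitters and with noisy sensing and communication channels. For real-time codes, whose encoders and decoder are causal from frame to frame, we determine exactly the least key rate that preserves the saddle-point distortion. It equals $R_d=\mathbb E\{C(s\chi_d^2)\}/d$, where $C$ is the mutual information of the binary-input Gaussian channel, $s$ is an explicit signal-to-noise ratio at the attacker, and $\chi_d^2$ is a chi-square variable. For arbitrary block codes, a key rate of at least $\max\{1/3,\,1-1/\sqrt d\}\,R_d$ is necessary. Both lower bounds hold even if each transmitter also shares an unlimited key of its own with the receiver. Thus one bit per symbol can be improved upon in every such network, while for $d=1$ it is asymptotically optimal among real-time codes as the numbers of transmitters and captured sensors both grow. The proofs rest on a sharp inequality: in every dimension, among inputs confined to a ball and having a given variance, a two-point antipodal input conveys the least information over a Gaussian channel.

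## I. Introduction

A cyber-physical system that collects its measurements over a shared wireless medium is exposed to any sensor that falls into hostile hands. A captured sensor observes the same physical process as the honest ones, so it can send a signal that cancels part of theirs. The honest sensors can defend themselves by randomizing their transmissions. Since their signals must still add coherently, they all have to randomize in the same way. This requires a common secret, which has to be distributed, stored and replenished.

Akyol, Rose, Başar and Langbort [1], following [2], call this capability *coordination*. In their symmetric Gaussian network with full coordination, every transmitter sends its observation uncoded, multiplied by a common i.i.d. sign sequence. The adversarial sensors answer with Gaussian noise, and the resulting cost $J_C$ is the value of the game [1, Theorem 1]. This strategy uses one key bit per symbol, and a footnote in [1] proposes generating the signs from a seed. We ask how much key is really needed to keep the cost at $J_C$.

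In the model of [1], where the attacker does not hear the channel, a single sign for the whole block suffices (Remark 1). Fresh signs matter because a captured sensor can also listen. By comparing the channel output with its own observations, it soon learns a sign that is reused. We therefore add listening to the model. The attacker controls the captured sensors jointly and hears the channel, possibly in extra noise, after each frame of $d$ symbols. The case $d=1$ is strictly causal listening.

Random signs as a defense against correlated jamming go back to the Gaussian test channel games of [3], [4]. Without an adversary, Gastpar [5] proved that uncoded transmission is optimal in the symmetric network, using Witsenhausen's lemma [6]. For sending messages past an oblivious jammer, logarithmically many key bits suffice [7], [8]. For point-to-point Gaussian channels, sufficient key rates against noncausal myopic jammers are given in [9], and causal jammers are studied in [10].

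The closest ideas come from repeated games with limited randomness [11] and from secrecy with causal disclosure [12], [14]. There, key is consumed at the rate at which it leaks, and we borrow this accounting. Reflections selected by a one-bit key are used against passive eavesdroppers in [13], [15]. These works do not treat distributed encoders facing an active attacker, and we know of no earlier lower bound on the key rate for the game of [1].

Our results hold for symmetric networks with $M\ge2$ transmitters and nonzero sensing and channel noise. They involve the rate $R_d$ defined in (5), which is always less than one bit per frame.

- Every key rate above $R_d$ suffices, with uncoded transmission and one sign per frame (Theorem 1).
- No real-time code, linear or not, approaches $J_C$ with a key rate below $R_d$ (Theorem 2).
- Arbitrary block codes need at least $\max\{1/3,1-1/\sqrt d\}R_d$. Their threshold is asymptotic to $R_d$ for long frames, and also when the attacker hears poorly (Theorem 3 and Corollary 2).

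The converse has three steps. A code that is nearly optimal against Gaussian noise must apply nearly the same orthogonal matrix at all transmitters. The rotated signal must then be unpredictable to the attacker. Finally, an unpredictable signal leaks key at least as fast as a random sign does, exactly so for real-time codes and up to the stated factor in general. This last step uses an extremal inequality for the Gaussian channel (Lemma 4), of which we know no earlier statement.

Section II formulates the problem. Section III treats real-time codes and Section IV arbitrary block codes. Section V lists what remains open. Two auxiliary lemmas are proved in the appendices.

## II. Preliminaries

### A. Notation

Logarithms are natural, so one bit is $\log 2$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix. For a random vector, $\operatorname{Var}$ is the trace of the covariance matrix. Relative entropy is written $\mathrm{KL}(\cdot\|\cdot)$. The letter $G$ denotes a standard Gaussian variable or vector, and $\chi_d$ is the norm of such a vector in $\mathbb R^d$.

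For an equiprobable sign $b$ independent of $G$, let
$$C(t)=I(b;\sqrt t\,b+G).$$
The function $C$ is increasing and concave [20]. It satisfies $C(t)\le t/2$, $C(t)\sim t/2$ as $t\to0$, and $C(t)\uparrow\log2$ as $t\to\infty$.

The blocklength $N$ is a multiple of $d$. For $x\in\mathbb R^N$, we write $x[j]\in\mathbb R^d$ for the $j$th of its $N/d$ frames, and $x[{<}j]$ for the frames before it.

### B. Problem Formulation

There are $M\ge2$ transmitters and $K\ge1$ captured sensors. Sensor $m\in[1:M+K]$ observes
$$U_m=\sqrt\rho\,S+\sqrt{1-\rho}\,W_m,\qquad 0<\rho<1,$$
where $S,W_1,W_2,\dots$ are independent standard Gaussian vectors in $\mathbb R^N$.

The transmitters and the receiver share a discrete *common key* $\gamma$, whose *rate* is $H(\gamma)/N$. Transmitter $m$ may also share an arbitrary random variable $\omega_m$ with the receiver, free of charge. The keys are independent of one another and of all sources and noises. We write $\Gamma=(\gamma,\omega_1,\dots,\omega_M)$.

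Transmitter $m$ sends $X_m=g_m(U_m,\gamma,\omega_m)$, with $\mathbb E\|X_m\|^2\le N$. The receiver observes
$$Y=X+X_A+Z,\qquad X=\sum_{m=1}^MX_m,\qquad Z\sim\mathcal N(0,\sigma^2I),\quad\sigma>0,$$
and outputs $\hat S=h(Y,\Gamma)$. The attack signal $X_A$ satisfies $\mathbb E\|X_A\|^2\le N\Lambda$. Coherent transmission by $K$ sensors of unit power gives $\Lambda=K^2$, but any $\Lambda>0$ is allowed. The cost is $\frac1N\mathbb E\|S-\hat S\|^2$.

**Game model:** The code is announced first, and the keys remain secret. The attacker knows $U_{M+1},\dots,U_{M+K}$ and may randomize. Before choosing $X_A[j]$, it hears $(Y+Z_A)[{<}j]$, where $Z_A\sim\mathcal N(0,\nu^2I)$ is independent noise and $\nu\ge0$. The transmitters do not listen.

Let $T=\sum_{m\le M}U_m$, and define
$$Q=M+M(M-1)\rho,\qquad \sigma_0^2=\sigma^2+\Lambda,\qquad \lambda=\frac{M\sqrt\rho}{Q+\sigma_0^2},\qquad J_C=1-\frac{M^2\rho}{Q+\sigma_0^2}.\tag{1}$$
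The coordinates of $T$ have variance $Q$. With $\Lambda=K^2$, $\rho=\beta^2/(1+\beta^2)$ and $\sigma^2=1/P$, the number $J_C$ is the saddle-point cost of [1, Theorem 1] for unit channel gain. No code has a smaller cost against the white Gaussian attack. This follows from the argument of [5], which is repeated in the proof of Lemma 1.

**Definition.** A sequence of codes is *near-optimal* if its worst-case cost over all attacks tends to $J_C$. A code is *real-time* if, for every $j$, $X_m[j]$ depends on $U_m$ only through frames $1,\dots,j$, and $\hat S[j]$ depends on $Y$ only through frames $1,\dots,j$. We let $R^*$ be the infimum of all $R$ for which some near-optimal sequence has key rates at most $R$. We let $R^*_{\rm rt}$ be the same infimum over real-time codes.

The blocklengths in a near-optimal sequence are arbitrary. Hence, for a key rate below the threshold, the worst-case cost exceeds $J_C$ by a positive constant that does not depend on $N$.

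Let $V$ be the sum of the captured observations, scaled to have unit variance. The differences between captured observations are independent of $(S,U_1,\dots,U_M,V)$, so they amount to private randomness. Coordinatewise,
$$\operatorname{Cov}(S,V)=\sqrt{\rho_A},\qquad \operatorname{Cov}(T,V)=M\sqrt{\rho\rho_A},\qquad \rho_A=\frac{K\rho}{1+(K-1)\rho}.$$
The attacker can subtract its own signal from what it hears. Its knowledge before frame $j$ is therefore
$$\mathcal H_j=(V,F[{<}j]),\qquad F=\frac{X+Z+Z_A}{\tau},\qquad \tau^2=Q-M^2\rho\rho_A+\sigma^2+\nu^2.\tag{2}$$

Given an orthogonal matrix $O=O(\gamma)$, we put
$$\xi=OV,\qquad \hat\xi[j]=\mathbb E\{\xi[j]\mid\mathcal H_j\},\qquad p=\frac1N\mathbb E\|\hat\xi\|^2.\tag{3}$$
Thus $p$ is the fraction of the power of $\xi$ that the attacker can predict. If $X$ were exactly $OT$, then $F$ would equal
$$F_0=\frac{OT+Z+Z_A}{\tau}=\sqrt s\,\xi+G,\qquad s=\frac{M^2\rho\rho_A}{\tau^2},\tag{4}$$
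with $G$ independent of $(\gamma,V)$. The rate that governs our results is
$$R_d=\frac1d\,\mathbb E\{C(s\chi_d^2)\}.\tag{5}$$

### C. Known Results

We use three standard facts.

**(F1) Soft covering** [16], [17]. Consider a memoryless channel with finite input alphabet, and an input law with mutual information $I$. For every $R>I$ there are codebooks of length $n$ and size $\lfloor e^{nR}\rfloor$ such that the output law of a uniformly chosen codeword approaches the i.i.d. output law in total variation as $n\to\infty$.

**(F2) Talagrand's inequality** [18]. Any law $P$ can be coupled with $\mathcal N(a,vI)$ so that the mean squared distance is at most $2v\,\mathrm{KL}(P\|\mathcal N(a,vI))$. In particular, the same bound holds for the squared distance between the means.

**(F3) Mehler's formula** [24]. Let $U,U'$ be standard Gaussian vectors, jointly Gaussian with cross-covariance $\rho I$. If $f,g$ are square integrable and orthogonal to all affine functions, then
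$$\mathbb E\langle f(U),g(U')\rangle\le\rho^2\big(\mathbb E\|f(U)\|^2\,\mathbb E\|g(U')\|^2\big)^{1/2}.$$

## III. The Real-Time Scenario

### A. An Achievable Key Rate

**Theorem 1.** *For every $R>R_d$ there is a near-optimal sequence of real-time codes with key rate at most $R$. These codes have the form*
$$X_m[j]=b_j(\gamma)\,U_m[j],\qquad \hat S[j]=\lambda\,b_j(\gamma)\,Y[j],\qquad b_j(\gamma)\in\{-1,1\}.$$

*Proof.* Here $X=OT$ with $O=\operatorname{diag}(b_jI_d)$. By (4), $F[j]=\sqrt s\,b_jV[j]+G[j]$. The map $b_j\mapsto(V[j],F[j])$ is a memoryless channel, and its mutual information for an equiprobable input is $dR_d$.

Let $\gamma$ be uniform on $\lfloor e^{NR}\rfloor$ values. By (F1), the sign words can be chosen so that the law $P$ of $(V,F)$ is within total variation $o(1)$ of the law $P'$ produced by i.i.d. signs.

Consider $f_j=\langle\hat\xi[j],F[j]\rangle$ as a fixed function of $(V,F)$. Its mean under $P$ is $\sqrt s\,\mathbb E\|\hat\xi[j]\|^2$, and its mean under $P'$ is zero. Moreover $|f_j|\le\|V[j]\|\,\|F[j]\|$, so its second moments under both laws are bounded uniformly in $j$ and $N$. By the Cauchy–Schwarz inequality, the two means differ by $o(1)$, uniformly in $j$. Hence $p\to0$.

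Now fix any attack. We have $O(S-\hat S)=E-\lambda X_A$, where $E=O(S-\lambda T)-\lambda Z$. By (1), $\mathbb E\|E\|^2+\lambda^2N\Lambda=NJ_C$. The coordinatewise covariance of $S-\lambda T$ and $V$ is $c=\sqrt{\rho_A}\,J_C$. Therefore $(E-c\,\xi)[j]$ has conditional mean zero given $\gamma$ and everything the attacker knows before frame $j$. It follows that
$$|\mathbb E\langle E,X_A\rangle|=c\,|\mathbb E\langle\xi,X_A\rangle|=c\,|\mathbb E\langle\hat\xi,X_A\rangle|\le cN\sqrt{p\Lambda}.$$
The cost is at most $J_C+2\lambda c\sqrt{p\Lambda}$, which tends to $J_C$. ∎

**Remark 1.** If the attacker does not listen, one equiprobable sign for the whole block gives $p=0$. The last paragraph of the proof then shows that this single bit attains $J_C$ in the model of [1].

### B. Three Properties of Near-Optimal Codes

Throughout this subsection we fix a near-optimal sequence of codes, not necessarily real-time. We write $o(N)$ for a quantity whose ratio to $N$ tends to zero along the sequence. The first lemma is a stability version of the converse in [5].

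**Lemma 1 (A common rotation).** *There are orthogonal matrices $O=O(\gamma)$, depending on the common key only, such that $D=X-OT$ satisfies $\mathbb E\|D\|^2=o(N)$. If the codes are real-time, then $O$ can be taken block diagonal with $d\times d$ blocks.*

*Proof.* Let the attack be independent noise $\theta\sim\mathcal N(0,\Lambda I)$. Put $\rho_T=M^2\rho/Q$ and $\Sigma=\operatorname{Cov}(X\mid\gamma)$. The vector $S-(M\sqrt\rho/Q)T$ is independent of $(T,Y,\Gamma)$ and has coordinate variance $1-\rho_T$. The Gaussian rate-distortion bound and the maximum entropy bound give
$$\text{cost}\ge1-\rho_T+\rho_T\,e^{-2I(T;Y|\Gamma)/N},\qquad 2I(T;Y|\Gamma)\le\mathbb E\log\det(I+\Sigma/\sigma_0^2).\tag{6}$$
Since $J_C=1-\rho_T+\rho_T\sigma_0^2/(Q+\sigma_0^2)$, near-optimality implies
$$\mathbb E\log\det(I+\Sigma/\sigma_0^2)\ge N\log(1+Q/\sigma_0^2)-o(N).\tag{7}$$

Conditionally on $\gamma$, write
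$$X_m=\mathbb E\{X_m|\gamma\}+A_mU_m+\tilde X_m,\qquad A_m=\mathbb E\{X_mU_m^{\mathsf T}|\gamma\}.$$
Put $A=\frac1M\sum_mA_m$ and $\delta=\frac1M\sum_m\mathbb E\|X_m-AU_m\|^2$. The power constraints give $\mathbb E\|A\|^2+\delta\le N$.

Given $\gamma$, each $\tilde X_m$ is uncorrelated with every $U_l$. Hence
$$\Sigma=QAA^{\mathsf T}+\Xi,\qquad \Xi=(1-\rho)\sum_m(A_m-A)(A_m-A)^{\mathsf T}+\operatorname{Cov}\Big(\sum_m\tilde X_m\Big|\gamma\Big)\succeq0.$$
The $\omega_m$ are independent, so they can be averaged out of $\mathbb E\{\langle\tilde X_l,\tilde X_m\rangle|\gamma\}$ when $l\ne m$. Then (F3) yields
$$\mathbb E\operatorname{tr}\Xi\le Q_2\,\delta,\qquad Q_2=M+M(M-1)\rho^2<Q.$$
Consequently $\mathbb E\operatorname{tr}\Sigma\le NQ-(Q-Q_2)\delta$.

Let $\psi(t)=t-1-\log t\ge0$. Every $N\times N$ matrix $B\succeq0$, with eigenvalues $\mu_i$, satisfies
$$\log\det\Big(I+\frac B{\sigma_0^2}\Big)=N\log\Big(1+\frac Q{\sigma_0^2}\Big)+\frac{\operatorname{tr}B-NQ}{Q+\sigma_0^2}-\sum_i\psi\Big(\frac{\sigma_0^2+\mu_i}{\sigma_0^2+Q}\Big).\tag{8}$$
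Take $B=\Sigma$. Together with (6), this shows that no encoders and decoder have cost below $J_C$. Together with (7), it shows that $\delta=o(N)$.

Removing $\Xi$ from $\Sigma$ lowers the log-determinant by at most $\operatorname{tr}\Xi/\sigma_0^2$. So (7) also holds with $QAA^{\mathsf T}$ in place of $\Sigma$. Let $a_i$ be the singular values of $A$, and put $q=Q/(Q+\sigma_0^2)$. Since $\mathbb E\|A\|^2\le N$, identity (8) gives
$$\mathbb E\sum_i\psi(1-q+qa_i^2)=o(N).$$
For $t=1-q+qa^2$ with $a\ge0$, we have $\psi(t)\ge(\sqrt t-1)^2\ge q^2(a-1)^2/4$. Thus an orthogonal polar factor $O$ of $A$ satisfies $\mathbb E\|A-O\|^2=o(N)$. Together with $\delta=o(N)$, this proves $\mathbb E\|D\|^2=o(N)$.

Now suppose the codes are real-time. Then $A$ is block lower triangular, so the blocks of $O$ above the diagonal have expected total squared norm $o(N)$.

For the blocks below the diagonal we use the decoder. The conditional mean estimator has cost at least $J_C$, so $\mathbb E\|\hat S-\mathbb E\{S|Y,\Gamma\}\|^2=o(N)$. Lemma 5 in Appendix B, with $\Delta=D$, then gives
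$$\mathbb E\|\hat S-\lambda O^{\mathsf T}Y\|^2=o(N).$$
Frame $j$ of $\lambda O^{\mathsf T}Y$ contains the term $\lambda\sum_{k>j}O_{kj}^{\mathsf T}(Z+\theta)[k]$, where $O_{kj}$ denotes a block of $O$. Given $\Gamma$, this term is centered and independent of $\hat S[j]$ and of the rest of that frame. Therefore $\lambda^2\sigma_0^2\,\mathbb E\sum_{k>j}\|O_{kj}\|^2=o(N)$, where the sum runs over all pairs.

So the block-diagonal part $O_0$ of $O$ satisfies $\mathbb E\|O-O_0\|^2=o(N)$. Its singular values $a_i'$ are at most one. Its blockwise polar factor $O'$ therefore satisfies
$$\|O'-O_0\|^2=\sum_i(1-a_i')^2\le\sum_i(1-a_i'^2)=\|O-O_0\|^2.$$
We may thus replace $O$ by $O'$. ∎

From now on, $O$ is the matrix of Lemma 1, and $\xi,\hat\xi,p,F_0$ are given by (3) and (4). Conditionally on all sources and keys, $F$ and $F_0$ are Gaussian with the same covariance, and their means differ by $D/\tau$. Hence, for any function $\zeta$ of the sources and $\gamma$, data processing gives
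$$\mathrm{KL}\big(P_{\gamma,V,\zeta,F}\,\big\|\,P_{\gamma,V,\zeta,F_0}\big)\le\frac{\mathbb E\|D\|^2}{2\sigma^2}=o(N).\tag{9}$$

The next lemma uses an attack that mixes cancellation with noise, as in [3].

**Lemma 2 (Unpredictability).** *The predictable power $p$ tends to zero.*

*Proof.* Suppose that $p\ge p_0>0$ along a subsequence. Fix $\epsilon>0$ with $\epsilon^2<\Lambda/2$, and consider the admissible attack
$$X_A=\theta-\epsilon\,\hat\xi/\sqrt p,\qquad \theta\sim\mathcal N(0,\Lambda'I),\qquad\Lambda'=\Lambda-\epsilon^2,$$
with $\theta$ independent of everything else. Let $\lambda'$ and $J'$ be the values of $\lambda$ and $J_C$ when $\Lambda$ is replaced by $\Lambda'$. Then
$$Y=OT+Z+\theta+\Delta,\qquad\Delta=D-\epsilon\,\hat\xi/\sqrt p.$$
Since $F$ does not involve $\theta$, neither does $\Delta$. Also $\mathbb E\|\Delta\|^2=\epsilon^2N+o(N)$.

Put $E=O(S-\lambda'T)-\lambda'(Z+\theta)$, so that $\mathbb E\|E\|^2=NJ'$. By Lemma 5, every decoder satisfies
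$$\mathbb E\|S-\hat S\|^2\ge\mathbb E\|E-\lambda'\Delta\|^2-\frac{\mathbb E\|\Delta\|^2}{\Lambda'}\ge NJ'+\frac{2\lambda'\epsilon}{\sqrt p}\,\mathbb E\langle E,\hat\xi\rangle-\frac{\epsilon^2N}{\Lambda'}-o(N).\tag{10}$$

Let $c'=\sqrt{\rho_A}\,J'$ and $\zeta=O(S-\lambda'T-c'V)$. Then $E=c'\xi+\zeta-\lambda'(Z+\theta)$. We have $\mathbb E\langle\xi,\hat\xi\rangle=Np$, and $(Z+\theta)[j]$ is independent of $\hat\xi[j]$.

It remains to bound the contribution of $\zeta$. Given $(\gamma,V)$, the pairs $(\zeta[j],F_0[j])$ are independent across frames, and $\zeta[j]$ is centered Gaussian with i.i.d. coordinates of variance at most one. The chain rule applied to (9), followed by (F2), gives
$$\sum_j\mathbb E\big\|\mathbb E\{\zeta[j]\mid\gamma,V,\zeta[{<}j],F[{<}j]\}\big\|^2=o(N).$$
Since $\hat\xi[j]$ is a function of $(V,F[{<}j])$, it follows that $\mathbb E\langle\zeta,\hat\xi\rangle=o(N)$.

By (10), the lower limit of the cost along the subsequence is at least
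$$J'+2\lambda'c'\epsilon\sqrt{p_0}-\epsilon^2/\Lambda'.$$
As $\epsilon\to0$, the difference $J_C-J'$ is of order $\epsilon^2$, while $\lambda'c'$ has a positive limit. For small $\epsilon$ the displayed value therefore exceeds $J_C$, a contradiction. ∎

The third lemma compares the actual leakage with that of an ideal Gaussian channel. Its continuity argument is in the style of [19].

**Lemma 3 (Leakage).** *With $G$ independent of $(\xi[j],\mathcal H_j)$,*
$$H(\gamma)\ge\sum_jI\big(\xi[j];\sqrt s\,\xi[j]+G\,\big|\,\mathcal H_j\big)-o(N).$$

*Proof.* We start from
$$H(\gamma)\ge I(\gamma;F|V)=\sum_jI(\gamma;F[j]\mid\mathcal H_j).$$
Let $\varphi_j$ be the density of $\mathcal N(\sqrt s\,\xi[j],I_d)$. Define
$$\bar\varphi_j(y)=\mathbb E\{\varphi_j(y)|\mathcal H_j\},\qquad \iota_j=\log\frac{\varphi_j}{\bar\varphi_j},\qquad k_j=\mathbb E\,\mathrm{KL}\big(P_{F[j]|\gamma,\mathcal H_j}\big\|\varphi_j\big).$$
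By (9) and the chain rule, $\sum_jk_j=o(N)$. By convexity of relative entropy,
$$I(\gamma;F[j]\mid\mathcal H_j)=\mathbb E\,\iota_j(F[j])+k_j-\mathbb E\,\mathrm{KL}\big(P_{F[j]|\mathcal H_j}\big\|\bar\varphi_j\big)\ge\mathbb E\,\iota_j(F[j]).$$

By (F2), conditionally on $(\gamma,\mathcal H_j)$ we can couple $F[j]$ with a vector $F'_j$ of density $\varphi_j$ so that $\mathbb E\|F[j]-F_j'\|^2\le2k_j$. The mean $\mathbb E\,\iota_j(F_j')$ is the $j$th mutual information in the statement. The function $\iota_j$ is an affine function minus a logarithmic moment generating function, so it is concave. Hence
$$\mathbb E\,\iota_j(F[j])\ge\mathbb E\,\iota_j(F_j')-\big(2k_j\,\mathbb E\|\nabla\iota_j(F[j])\|^2\big)^{1/2}.\tag{11}$$

Now $\nabla\log\bar\varphi_j(y)$ is the mean of $\sqrt s\,x-y$ when $x$ follows the conditional law of $\xi[j]$ given $\mathcal H_j$, reweighted by $\exp(-\|\sqrt s\,x-y\|^2/2)$. This weight is a decreasing function of $\|\sqrt s\,x-y\|^2$, so it can only lower the mean of that quantity. Thus
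$$\|\nabla\log\bar\varphi_j(y)\|^2\le2\|y\|^2+2s\,\mathbb E\{\|\xi[j]\|^2|\mathcal H_j\}.$$
Since $\nabla\log\varphi_j(y)=\sqrt s\,\xi[j]-y$, we obtain $\mathbb E\|\nabla\iota_j(F[j])\|^2\le8(\mathbb E\|F[j]\|^2+sd)$. The sum of these bounds is at most a constant times $N$. By the Cauchy–Schwarz inequality, the error terms in (11) sum to $o(N)$. ∎

### C. The Exact Key Rate

**Theorem 2.** *For real-time codes, $R^*_{\rm rt}=R_d$.*

*Proof.* Theorem 1 gives $R^*_{\rm rt}\le R_d$. For the converse, take a near-optimal sequence of real-time codes, with $O$ block diagonal as in Lemma 1. Then $a_j=\|\xi[j]\|=\|V[j]\|$ is determined by $\mathcal H_j$.

Conditionally on $\mathcal H_j$, the vector $\xi[j]/a_j$ lies on the unit sphere and has variance $1-\|\hat\xi[j]\|^2/a_j^2$. Lemma 4 in Appendix A, with $t=sa_j^2$, gives
$$I\big(\xi[j];\sqrt s\,\xi[j]+G\,\big|\,\mathcal H_j\big)\ge\mathbb E\Big\{\Big(1-\frac{\|\hat\xi[j]\|^2}{a_j^2}\Big)C(sa_j^2)\Big\}\ge dR_d-\frac s2\,\mathbb E\|\hat\xi[j]\|^2.$$
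The last step uses $C(t)\le t/2$. Summing over $j$ and applying Lemmas 2 and 3, we obtain $H(\gamma)\ge NR_d-o(N)$. ∎

**Corollary 1 (One bit per symbol).** *Let $d=1$. In every network, $R^*_{\rm rt}<\log2$ and $R^*_{\rm rt}\le K\rho/(2(1-\rho))$. If $M,K\to\infty$ with $\rho,\sigma,\nu$ fixed, then $R^*_{\rm rt}\to\log2$.*

*Proof.* From (2) and (4),
$$\frac1s=\frac{1-\rho}{K\rho}+\frac{M(1-\rho)+\sigma^2+\nu^2}{M^2\rho\rho_A}.$$
So $s<K\rho/(1-\rho)$, and $s\to\infty$ in the stated limit. The claims follow from the properties of $C$. ∎

**Remark 2.** The threshold does not depend on $\Lambda$. An arbitrarily weak listening jammer forces the full key rate, although the penalty for falling short of it may be small.

## IV. The Block Coding Scenario

Without the real-time restriction, the matrix $O$ may mix different frames. The attacker then no longer knows $\|\xi[j]\|$, and the proof of Theorem 2 does not apply. We recover most of the bound by projecting onto a ball. For $a>0$, define
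$$g_d(a)=\mathbb E\{\chi_d\min(\chi_d,a)\},\qquad\kappa_d(a)=\frac{g_d(a)^2}{d\,a^2}.$$

**Theorem 3.** *For arbitrary block codes,*
$$\frac1d\,\sup_{a>0}\ \kappa_d(a)\,C(sa^2)\ \le\ R^*\ \le\ R_d.$$

*Proof.* The upper bound is Theorem 1. For the lower bound, take any near-optimal sequence and fix $a>0$. Let $\pi$ be the projection onto the centered ball of radius $a$ in $\mathbb R^d$, which is 1-Lipschitz. Lemma 4, applied conditionally to $\xi[j]/a$ with $t=sa^2$, gives
$$I\big(\xi[j];\sqrt s\,\xi[j]+G\,\big|\,\mathcal H_j\big)\ge\frac{C(sa^2)}{a^2}\,v_j,\qquad v_j=\mathbb E\operatorname{Var}\big(\pi(\xi[j])\mid\mathcal H_j\big).$$

Unconditionally, $\xi[j]$ is standard Gaussian, so $\mathbb E\langle\pi(\xi[j]),\xi[j]\rangle=g_d(a)$. Put $\eta_j=(\mathbb E\|\hat\xi[j]\|^2)^{1/2}$. The vector $\xi[j]-\hat\xi[j]$ is centered given $\mathcal H_j$ and has second moment at most $d$. The Cauchy–Schwarz inequality therefore gives
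$$g_d(a)-a\eta_j\le\mathbb E\big\langle\pi(\xi[j]),\,\xi[j]-\hat\xi[j]\big\rangle\le\sqrt{d\,v_j}.$$
Hence $d\,v_j\ge g_d(a)^2-2a\,g_d(a)\,\eta_j$. By Lemma 2, $\sum_j\eta_j\le N\sqrt{p/d}=o(N)$. Lemma 3 now yields
$$H(\gamma)\ge\frac Nd\,\kappa_d(a)\,C(sa^2)-o(N).\qquad∎$$

**Corollary 2 (Limits of block coding).** *For every network and every $d$,*
$$\max\Big\{\frac13,\ 1-\frac1{\sqrt d}\Big\}\,R_d\le R^*\le R_d.$$
*Furthermore:*

1. *For a fixed network, $dR^*\to\log2$ as $d\to\infty$.*
2. *For fixed $d$, $R^*\sim R_d\sim s/2$ as $s\to0$.*
3. *For $d=1$, $\liminf_{s\to\infty}R^*\ge\frac2\pi\log2$.*

*Proof.* Take $a=\sqrt d$ in Theorem 3. Concavity of $C$ gives $C(sd)/d\ge R_d$, so $R^*\ge\kappa_d(\sqrt d)\,R_d$.

With $y=\chi_d^2/d$, we have $\kappa_d(\sqrt d)=(\mathbb E\min(y,\sqrt y))^2$. For $d=1$, integration by parts shows that this equals $\mathbb P(|G|\le1)^2>0.46$. In general,
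$$\min(y,\sqrt y)\ge y-\tfrac12(y-1)_+-\tfrac18(y-1)^2.$$
Since $y$ has mean $1$ and variance $2/d$, it follows that
$$\kappa_d(\sqrt d)\ge\Big(1-\frac1{\sqrt{8d}}-\frac1{4d}\Big)^2.$$
For $d\ge2$, the right side is at least $25/64$ and at least $1-1/\sqrt d$. This proves the first claim.

Item 1 follows because $dR_d\to\log2$. For item 2, note that $R_d\le s/2$, while the lower bound with $a$ fixed is asymptotic to $s\,g_d(a)^2/(2d^2)$; now let $a\to\infty$, so that $g_d(a)\to d$. Item 3 follows from $\kappa_1(a)\to(\mathbb E|G|)^2=2/\pi$ as $a\to0$. ∎

**Corollary 3 (Seeds and pairwise keys).** *For a fixed network and a fixed $d$, no sequence of codes with $H(\gamma)=o(N)$ is near-optimal, whatever the pairwise keys $\omega_m$ are.*

*Proof.* We have $s>0$, so $R^*\ge R_d/3>0$. ∎

In particular, signs generated from a short seed can preserve $J_C$ only if the listening attacker is computationally limited.

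**Remark 3.** The lower bounds do not require the captured sensors to pool their observations. Suppose that each has unit power and only its own observation, and that they share randomness as in [1]. In the proof of Lemma 2, let each send $\theta/K$ with $\theta\sim\mathcal N(0,K^2(1-\epsilon^2)I)$. Let sensor $M+1$ alone listen and add $-\epsilon\hat\xi/\sqrt p$, computed with $V=U_{M+1}$. The lower bounds in Theorems 2 and 3 then hold with $\rho_A$ replaced by $\rho$.

## V. Discussion and Conclusion

Against a listening attacker, coordination in the symmetric network consumes common key at a positive rate. To approach the saddle-point cost, the transmitters must all apply nearly the same rotation. They must keep that rotation unpredictable, and each frame then reveals something about it. Among real-time codes, one sign per frame reveals the least, and the least key rate is exactly $R_d$. Arbitrary block codes can save at most a factor of three, and their relative saving vanishes for long frames.

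Two questions remain open. First, we have not determined $R^*$ exactly for arbitrary block codes at a fixed $d$. Equality with $R_d$ would mean that mixing frames never saves key. Second, we have located the key rate at which the cost departs from $J_C$, but not the optimal cost at lower rates.

## Appendix A: Antipodal Inputs Leak the Least

The proof below follows the posterior law along a Gaussian observation process, as in stochastic localization [22]. A related result, that contracting the input cannot increase the output entropy of a Gaussian channel, is due to Aishwarya and Li [23].

Let $\Phi(t,v)=I(b;\sqrt t\,b+G)$, where $b$ is a possibly biased sign of variance $v\in[0,1]$.

**Lemma 4.** *Let $X$ be a random vector in $\mathbb R^d$ with finite second moment, independent of $G$. Let $u$ be a 1-Lipschitz map from $\mathbb R^d$ into the closed unit ball, and put $v_0=\operatorname{Var}u(X)$. Then, for all $t\ge0$,*
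$$I(X;\sqrt t\,X+G)\ge\Phi(t,v_0)\ge v_0\,C(t).$$

If $X$ lies in the unit ball, we may take $u$ to be the projection onto the ball, so that $v_0=\operatorname{Var}X$. The first inequality is then an equality when $X$ is supported on two antipodal unit vectors.

*Proof.* **Step 1: the binary case.** Put $\alpha_k(t)=\mathbb E\tanh^{2k}(t+\sqrt t\,G)$, so that $\alpha_0=1$. Given the modulus of its output, the binary-input Gaussian channel is a binary symmetric channel. The entropy of a sign with mean $x$ is $\log2-\sum_{k\ge1}x^{2k}/(2k(2k-1))$. Together these give
$$\Phi(t,v)=\sum_{k\ge1}\alpha_k(t)\,\frac{1-(1-v)^k}{2k(2k-1)}.\tag{12}$$
All moments of $\cosh(t+\sqrt t\,G)$ are finite. Hence $\sum_kk^n\alpha_k(t)$ is bounded on bounded $t$-intervals for every $n$, which justifies the termwise operations below.

By (12), $\Phi$ is increasing and concave in $v$, with $\Phi(0,v)=\Phi(t,0)=0$ and $\Phi(t,1)=C(t)$. This proves the second inequality. Differentiating (12) gives
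$$\Psi:=1-2v\Phi_v+4v(1-v)\Phi_{vv}=1-v\sum_{k\ge1}\alpha_k(1-v)^{k-1}\ge0,$$
where the last step uses $\alpha_k\le1$.

The posterior mean $x_t$ of an equiprobable sign satisfies $dx_t=(1-x_t^2)\,d\tilde B_t$ for a Brownian motion $\tilde B$, and $\alpha_k(t)=\mathbb Ex_t^{2k}$. Itô's formula gives
$$\alpha_k'=k(2k-1)(\alpha_{k-1}-2\alpha_k+\alpha_{k+1}).$$
Substituting in (12) and summing by parts, we obtain
$$\Phi_t=\frac v2\,\Psi.\tag{13}$$

**Step 2: a moment bound.** Let $u$ be any random vector in the unit ball, with mean $m$ and variance $v$. We claim that
$$\Theta:=\operatorname{Var}\big(\|u-m\|^2\big)\le4v(1-v).\tag{14}$$
Put $e=1-\|u\|^2\ge0$. Then $\mathbb Ee=1-v-\|m\|^2$, and
$$\|u-m\|^2=1-\|m\|^2-e-2\langle m,u-m\rangle.$$
Take the covariance of both sides with $\|u-m\|^2$. Using $\mathbb E\{e\|u-m\|^2\}\ge0$ and the Cauchy–Schwarz inequality, we get
$$\Theta\le v\,\mathbb Ee+2\|m\|\sqrt{v\Theta}.$$
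Equivalently, $(\sqrt\Theta-\|m\|\sqrt v)^2\le v(1-v)$. Since $\|m\|^2\le1-v$, the claim follows.

**Step 3: comparison.** Observe the process $rX+B_r$ for $0\le r\le t$, where $B$ is an independent standard Brownian motion in $\mathbb R^d$. A subscript $r$ denotes conditioning on the path up to time $r$. Write $u=u(X)$, and put
$$m_r=\mathbb E_ru,\qquad v_r=\operatorname{Var}_ru,\qquad w_r=\operatorname{Var}_rX.$$
A variance is half the mean squared distance between two independent copies. As $u$ is 1-Lipschitz, $w_r\ge v_r$. The I-MMSE relation [20] states that
$$I(X;\sqrt t\,X+G)=\frac12\int_0^t\mathbb Ew_r\,dr.\tag{15}$$

The filtering equation [21, Ch. 8] states that $d\,\mathbb E_rf(X)=\langle\operatorname{Cov}_r(f(X),X),d\tilde B_r\rangle$ for bounded $f$, where $\tilde B$ is the innovation Brownian motion. Applying it to $v_r=\mathbb E_r\|u\|^2-\|m_r\|^2$ gives
$$dv_r=\big\langle\operatorname{Cov}_r(\|u-m_r\|^2,X),\,d\tilde B_r\big\rangle-\|\operatorname{Cov}_r(u,X)\|^2\,dr.$$
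By the Cauchy–Schwarz inequality and (14),
$$\|\operatorname{Cov}_r(u,X)\|^2\le v_rw_r,\qquad\|\operatorname{Cov}_r(\|u-m_r\|^2,X)\|^2\le4v_r(1-v_r)\,w_r.$$

Recall that $\Phi_v\ge0$ and $\Phi_{vv}\le0$. By Itô's formula and (13), the drift of $\Phi(t-r,v_r)$ is at least
$$-\frac{v_r}2\Psi-v_rw_r\Phi_v+2v_r(1-v_r)w_r\Phi_{vv}=\frac{w_r-v_r}2\,\Psi-\frac{w_r}2\ge-\frac{w_r}2.$$
The stochastic integral has mean zero, because $\Phi_v$ is bounded and $\mathbb Ew_r\le\operatorname{Var}X$. Integrating from $0$ to $t$ and using $\Phi(0,\cdot)=0$, we find
$$0\ge\Phi(t,v_0)-\frac12\int_0^t\mathbb Ew_r\,dr.$$
With (15), this is the first inequality. ∎

## Appendix B: Estimation from a Nearly Gaussian Output

**Lemma 5.** *Let $O=O(\gamma)$ be orthogonal, and let $\Lambda'>0$. Suppose that $Y=OT+Z+\theta+\Delta$, where $\theta\sim\mathcal N(0,\Lambda'I)$ is independent of $(S,T,\Gamma,Z,\Delta)$. Let $\lambda'$ be given by (1) with $\Lambda'$ in place of $\Lambda$. Then*
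$$\mathbb E\big\|\mathbb E\{S|Y,\Gamma\}-\lambda'O^{\mathsf T}Y\big\|^2\le\frac{\mathbb E\|\Delta\|^2}{\Lambda'}.$$
*Consequently, every decoder satisfies*
$$\mathbb E\|S-\hat S\|^2\ge\mathbb E\|S-\lambda'O^{\mathsf T}Y\|^2-\frac{\mathbb E\|\Delta\|^2}{\Lambda'}.$$

*Proof.* Put $Y_0=Y-\Delta$. Conditioning on $(S,T,\Gamma,Z,\Delta)$ and applying data processing gives
$$\mathrm{KL}\big(P_{S,Y,\Gamma}\|P_{S,Y_0,\Gamma}\big)\le\frac{\mathbb E\|\Delta\|^2}{2\Lambda'}.$$
Given $\Gamma$ and $Y_0=y$, the source has law $\mathcal N(\lambda'O^{\mathsf T}y,J'I)$, where $J'\le1$ is the value of $J_C$ at $\Lambda'$. By the chain rule, the same bound therefore holds for
$$\mathbb E\,\mathrm{KL}\big(P_{S|Y,\Gamma}\,\|\,\mathcal N(\lambda'O^{\mathsf T}Y,J'I)\big).$$
The first claim now follows from (F2). The second follows from the orthogonality principle for conditional means. ∎
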